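# A Counting Proof of Certified Robustness to Adversarial Word Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAFER theorem of Ye, Gong and Liu (2020) bounds how far synonym substitutions can move the class scores of a randomly smoothed text classifier. Its published proof relaxes the problem to an optimization over functions and solves a Lagrangian dual. We prove the theorem at full strength by counting the sentences that two perturbation sets share. The proof consists of one chain of inequalities and one observation, and it uses no optimization, case distinction or outside result. We also replace the four-case proof of tightness by a single construction, which preserves the scores of all classes instead of only two.

## 1 Introduction

A text classifier can often be misled by exchanging a few words for synonyms (Alzantot et al., 2018). The first certified defenses propagated interval bounds through the network (Jia et al., 2019; Huang et al., 2019). Ye et al. (2020) instead adapted randomized smoothing (Cohen et al., 2019) to sentences. Their method, SAFER, treats the classifier as a black box, and its guarantee rests on one theorem: no admissible substitution moves a smoothed score by more than an explicit number $q_X$.

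The existing proofs of this theorem are indirect. Ye et al. optimize over all $[0,1]$-valued functions, introduce a Lagrange multiplier, evaluate the dual objective, and optimize over both the attack and the multiplier. The only later proof we know of, given by Wu et al. (2022) for ranking models, takes the same route and refers back to two lemmas of Ye et al. One can also start from a general solution of the optimization problem, by likelihood ratios (Lee et al., 2019) or by knapsack algorithms (Chen et al., 2026).

In this paper, we show that no optimization problem is needed. The smoothed scores of the clean and the attacked sentence are averages over two sets of equal size. The shared part contributes equally to both averages, and the rest is at most a $q_X$ fraction of each set.

Cancelling a shared part is a standard idea. It is the elementary bound by total variation distance, which Blum et al. (2020, Appendix A) state for smoothed classifiers and which underlies the ablation certificate of Levine and Feizi (2020, Theorem 1). Overlapping boxes appear in analyses of continuous uniform noise by Lee et al. (2019, §3.2), Kumar et al. (2020) and Li et al. (2021, Corollary 9). The product formula for the overlap and the worst-case sentence used below both occur inside the proof of Ye et al. Our contribution is to show that the overlap count alone gives their whole theorem, and to give a tightness construction without cases.

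## 2 Word Substitution Attacks

Let $f$ be any map from sentences $X=x_1,\ldots,x_L$ to a finite set $\mathcal Y$ of at least two labels. Each word $x$ has a finite synonym set $S_x$ containing $x$. Given a budget $0\le R\le L$, the attacker may choose any sentence in

$$
S_X=\{X' : x'_i\in S_{x_i}\text{ for all } i,\ \text{ and } x'_i\ne x_i \text{ for at most } R \text{ positions } i\}.
$$

**Certified Robustness.** A classifier is *certified robust* at a sentence $X$ with true label $y$ if it outputs $y$ on all of $S_X$.

## 3 Certifying Smoothed Classifiers by Counting

Each word $x$ also has a finite, nonempty perturbation set $P_x$. SAFER replaces the words $x_i$ independently by uniform elements of $P_{x_i}$. The perturbed sentence is therefore uniform on the product set

$$
P_X=P_{x_1}\times\cdots\times P_{x_L},
$$

and the smoothed score of a label $c$ is a proportion:

$$
g^{\mathrm{RS}}(X,c)=\frac{|\{Z\in P_X: f(Z)=c\}|}{|P_X|}.
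$$

The smoothed classifier $f^{\mathrm{RS}}$ outputs a label of largest score.

### 3.1 Certified Robustness

The following is Theorem 1 of Ye et al. (2020). The proofs for this section are collected in Appendix A.

**Theorem 1 (Certified Lower/Upper Bounds).** *Suppose that $|P_x|=|P_{x'}|$ whenever $x'\in S_x$, and put*

$$
q_x=\min_{x'\in S_x}\frac{|P_x\cap P_{x'}|}{|P_x|}.
$$

*Order the positions of $X$ so that $q_{x_{i_1}}\le\cdots\le q_{x_{i_L}}$, and let $q_X=1-\prod_{j=1}^R q_{x_{i_j}}$. Then every $X'\in S_X$ and every $c\in\mathcal Y$ satisfy*

$$
|g^{\mathrm{RS}}(X',c)-g^{\mathrm{RS}}(X,c)|\le q_X .
$$

*Since scores lie in $[0,1]$, this is the same as*

$$
\begin{aligned}
\min_{X'\in S_X}g^{\mathrm{RS}}(X',c)&\ge\max\big(g^{\mathrm{RS}}(X,c)-q_X,\,0\big),\\
\max_{X'\in S_X}g^{\mathrm{RS}}(X',c)&\le\min\big(g^{\mathrm{RS}}(X,c)+q_X,\,1\big).
\end{aligned}
$$

One can view the sentences of $P_X$ as voters. An attack keeps the number of voters fixed and replaces at most a fraction $q_X$ of them, so no vote share moves by more than $q_X$. This gives the test that SAFER applies.

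**Proposition 1** (Ye et al., 2020)**.** *In the setting of Theorem 1, let $y_B$ maximize $g^{\mathrm{RS}}(X,c)$ over $c\neq y$. If*

$$
\Delta_X:=g^{\mathrm{RS}}(X,y)-g^{\mathrm{RS}}(X,y_B)-2q_X>0,
$$

*then $f^{\mathrm{RS}}(X')=y$ for every $X'\in S_X$.*

**Tightness.** The next statement contains Theorem 2 of Ye et al., which asks that the scores of $y$ and $y_B$ be preserved. Here every score is preserved.

**Theorem 2 (Tightness).** *In the setting of Theorem 1, let $y\ne y_B$ be any two labels. There is a classifier $f_*$ whose smoothed scores satisfy $g_*^{\mathrm{RS}}(X,c)=g^{\mathrm{RS}}(X,c)$ for all $c\in\mathcal Y$, and*

$$
\begin{aligned}
\min_{X'\in S_X}g_*^{\mathrm{RS}}(X',y)&=\max\big(g_*^{\mathrm{RS}}(X,y)-q_X,\,0\big),\\
\max_{X'\in S_X}g_*^{\mathrm{RS}}(X',y_B)&=\min\big(g_*^{\mathrm{RS}}(X,y_B)+q_X,\,1\big).
\end{aligned}
$$

*One sentence $X^*\in S_X$ attains both extremes.*

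Thus the bounds cannot be improved even with the entire score vector at $X$. The construction arranges the voters in a row, so that the worst attack slides a window along it. This is a discrete counterpart of the worst-case classifiers of Cohen et al. (2019) and Kumar et al. (2020).

## 4 Comparison with Earlier Proofs

Table 1 matches the steps of the original argument with ours.

| Step in Ye et al. (2020) | In this paper |
|---|---|
| Relaxation to $[0,1]$-valued functions (Lemma 1) | Not needed |
| Lagrange multiplier and min–max exchange (Theorem 3) | Not needed |
| Dual integral for every multiplier $\lambda$ (Lemma 2) | The first equality in (1) |
| Optimal attack for every $\lambda$ (Lemma 3) | The two inequalities in (1) |
| Maximization over $\lambda$ | Not needed |
| A second run of the argument for the upper bound | Both bounds come together |
| Four cases for tightness | One sorted list |

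*Table 1: The original proof and the counting proof.*

The dual can be avoided because its optimum, whenever the bound is nontrivial, is at $\lambda=1$. There the dual integral is just the fraction of $P_X$ lying outside $P_{X'}$, which we estimate directly.

The likelihood-ratio route of Lee et al. (2019) would also need this estimate. In addition, it partitions the input space by likelihood ratio and solves a constrained minimization over the parts. The proof in Appendix A.2 does neither.

## 5 Conclusion

The SAFER certificate follows from the overlap of two product sets of equal size, and its tightness follows from sorting the labels on one of them. The statement of the certificate is unchanged, so the algorithm and experiments of Ye et al. are unaffected.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Proposition 1

For $X'\in S_X$ and $c\ne y$, Theorem 1 gives

$$
g^{\mathrm{RS}}(X',y)-g^{\mathrm{RS}}(X',c)\ \ge\ g^{\mathrm{RS}}(X,y)-g^{\mathrm{RS}}(X,c)-2q_X\ \ge\ \Delta_X>0 .
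$$

So $y$ is the unique label of largest score at $X'$. ∎

### A.2 Proof of Theorem 1

Fix $X'\in S_X$ and $c\in\mathcal Y$. By hypothesis, $P_X$ and $P_{X'}$ have the same size $N$. Product sets intersect coordinatewise, so

$$
\frac{|P_X\cap P_{X'}|}{N}
=\prod_{i:\,x'_i\ne x_i}\frac{|P_{x_i}\cap P_{x'_i}|}{|P_{x_i}|}
\ \ge\prod_{i:\,x'_i\ne x_i}q_{x_i}
\ \ge\ \prod_{j=1}^R q_{x_{i_j}}=1-q_X. \tag{1}
$$

The second inequality holds because the numbers $q_{x_i}$ lie in $[0,1]$, so a product of at most $R$ of them is at least the product of the $R$ smallest.

Let $k$ be the number of sentences in $P_X\cap P_{X'}$ that $f$ labels $c$. By (1), each of $P_X$ and $P_{X'}$ has at most $Nq_X$ sentences outside this intersection. Hence $g^{\mathrm{RS}}(X,c)$ and $g^{\mathrm{RS}}(X',c)$ both lie in the interval $[\,k/N,\ k/N+q_X\,]$, and so they differ by at most $q_X$. ∎

### A.3 Proof of Theorem 2

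Form $X^*\in S_X$ by replacing the word at each position $i_1,\ldots,i_R$ with a synonym that attains the minimum defining its $q$-value. For $X'=X^*$, equality holds throughout (1). So, with $N=|P_X|$, each of $P_X\setminus P_{X^*}$ and $P_{X^*}\setminus P_X$ has exactly $m=Nq_X$ elements.

List $P_X\setminus P_{X^*}$ first, then the intersection, then $P_{X^*}\setminus P_X$. This gives distinct sentences $Z_1,\ldots,Z_{N+m}$ with

$$
P_X=\{Z_1,\ldots,Z_N\},\qquad P_{X^*}=\{Z_{m+1},\ldots,Z_{m+N}\}.
$$

Among the $N$ labels $f(Z_1),\ldots,f(Z_N)$, let $y$ occur $a$ times and $y_B$ occur $b$ times. Sort these labels with $y$ first and $y_B$ last, and append $m$ more copies of $y_B$:

$$
\underbrace{y,\ldots,y}_{a},\quad \underbrace{\text{the other labels}}_{N-a-b},\quad \underbrace{y_B,\ldots,y_B}_{b+m}.
$$

Define $f_*(Z_t)$ to be the $t$-th entry of this list, and let $f_*=f$ on all other sentences.

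The first $N$ entries are a rearrangement of the original labels, so every score at $X$ is unchanged. The last $N$ entries contain $\max(a-m,0)$ copies of $y$ and $\min(b+m,N)$ copies of $y_B$. Dividing by $N$ shows that the scores of $y$ and $y_B$ at $X^*$ equal the two claimed values. By Theorem 1 applied to $f_*$, no sentence in $S_X$ goes beyond them. ∎
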